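# When Multi-Task Learning of Orthogonal Features Is Convex

Claude

*Autonomous unpublished manuscript*

## Abstract

Argyriou, Evgeniou and Pontil proved that learning orthonormal linear features for several tasks under a $(2,1)$-norm penalty is equivalent to a convex problem. We extend their theorem and prove its converse. Let the features be penalized in unweighted groups and be learned from an arbitrary closed family. For three or more tasks, we show that a convex problem with the same optimal task parameters exists, for all data, if and only if the induced penalty is the trace norm of a Jordan algebra of symmetric matrices. Every such algebra occurs, and the convex problem is explicit. For ungrouped features and two or more tasks, we obtain a complete classification in which the norm across the tasks is also arbitrary. Unless the features are fixed in advance, this norm must be Euclidean and the penalty must be a block trace norm. Both bounds on the number of tasks are sharp.

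## 1 Introduction

A representation shared by several tasks is usually learned together with the predictors built on it, which leads to a nonconvex problem. An important exception was found by Argyriou, Evgeniou and Pontil [1, Theorem 3.1]. If the features range over all orthonormal bases and their coefficients are penalized by the $(2,1)$-norm, the problem can be rewritten exactly as a convex one. Later work added kernels [2], spectral penalties [3] and other constraints on the auxiliary matrix of the convex problem [7, 13].

Features often have more structure than this model allows. They may come in groups [17], respect a symmetry of the inputs, or be separable, as is common for images. One may also wish to couple the tasks through a norm other than the 2-norm [14]. The conclusion of [1] raises the question of extending the formulation to more general models.

In this paper, we settle this question for two classes of models with orthonormal features. In the first, the features are grouped and are drawn from any closed family. We assume no symmetry, smoothness or connectedness of the family, and the groups may have any sizes. We prove that, with at least three tasks, the convex cases are exactly those whose penalty comes from a Jordan algebra. Feature learning and feature selection, the two cases treated in [1], correspond to the algebras of all symmetric matrices and of diagonal matrices. In the second class, the features are ungrouped, but both the family and the norm across the tasks are arbitrary. Here two tasks suffice for a complete classification.

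The main difficulty is necessity. Algebraic conditions under which related variational norms can be computed are known from adaptive optimization [12, 16], where the algebra is part of the hypothesis. We construct the algebra from convexity alone, and three tasks suffice however large the groups are.

Section 2 defines the problems, and Section 3 gives the equivalent convex formulation. Necessity is proved in Section 4, and general norms are treated in Section 5. In Section 6 we give examples, including two which show that the bounds on the number of tasks cannot be lowered. Section 7 compares the results with earlier work.

## 2 Learning structured multi-task representations

We first fix notation. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm of vectors or matrices. The operator norm is $\|\cdot\|_{\rm op}$ and the trace norm is $\|\cdot\|_{\rm tr}$. We write $\mathbf S^d$, $\mathbf S^d_+$ and $\mathbf O^d$ for the symmetric, positive semidefinite and orthogonal $d\times d$ matrices, and $D^+$ for the pseudoinverse. All projections are orthogonal.

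### 2.1 Problem formulation

There are $T$ tasks, each with $m$ examples $(x_{ti},y_{ti})\in\mathbb R^d\times\mathbb R$. For $W=(w_1,\dots,w_T)\in\mathbb R^{d\times T}$, let

$$\operatorname{Err}(W)=\sum_{t=1}^T\sum_{i=1}^m L(y_{ti},\langle w_t,x_{ti}\rangle),$$

where the loss $L\ge0$ is convex in its second argument.

A *representation* is a pair $(U,\pi)$. The columns $u_i$ of $U\in\mathbf O^d$ are the features, and $\pi$ is a partition of $\{1,\dots,d\}$. A *family* $\mathcal F$ is any nonempty closed set of representations. For $\gamma>0$ we consider

$$\min\Big\{\operatorname{Err}(UA)+\gamma\Big(\sum_{G\in\pi}\|A^G\|\Big)^2:\ (U,\pi)\in\mathcal F,\ A\in\mathbb R^{d\times T}\Big\},\tag{2.1}$$

where $A^G$ consists of the rows of $A$ indexed by $G$. The problem of [1] is obtained when $U$ is unrestricted and $\pi$ consists of singletons.

A representation matters only through the projections $\sum_{i\in G}u_iu_i^\top$, $G\in\pi$. We identify it with this set of projections, and call their ranges *groups*. In terms of $W=UA$, problem (2.1) minimizes $\operatorname{Err}(W)+\gamma\,\Omega_{\mathcal F}(W)^2$, where

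$$\Omega_{\mathcal F}(W)=\min_{\{P_i\}\in\mathcal F}\ \sum_i\|P_iW\|.\tag{2.2}$$

This function is continuous and positively homogeneous. It satisfies $\Omega_{\mathcal F}(W)\ge\|W\|$, with equality exactly when the columns of $W$ lie in one group.

We call two problems *equivalent* if they have the same infimum and the same set of optimal matrices $W$.

### 2.2 Jordan algebras

By a *Jordan algebra* we mean a linear subspace $\mathcal J\subseteq\mathbf S^d$ which contains $I$ and is closed under squaring. If $B,C\in\mathcal J$, then $\mathcal J$ contains $BC+CB$, $BCB$ and the spectral projections of $B$. A nonzero projection in $\mathcal J$ is *minimal* if $\mathcal J$ contains no smaller nonzero projection. A *frame* is a set of mutually orthogonal minimal projections with sum $I$. We use three standard facts; see [8] for the general theory.

**(J1)** Every element of $\mathcal J$ is a linear combination of the members of some frame, and every minimal projection belongs to a frame. This follows by splitting spectral projections until they are minimal.

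**(J2)** A nonzero projection $R\in\mathcal J$ is minimal if and only if $R\mathcal JR=\mathbb RR$. Indeed, if $RBR$ is not a multiple of $R$, it has a nonzero spectral projection smaller than $R$, and the converse is clear. In particular, the frames form a closed family.

**(J3)** There is a positive definite $K\in\mathcal J$ with $KR=\operatorname{rank}(R)R$ for every minimal $R$. To see this, note that minimal projections $Q,R$ with $QR\neq0$ have equal rank, by (J2) applied to $RQR$ and $QRQ$. Hence $K=\sum_i\operatorname{rank}(R_i)R_i$ works for any frame $\{R_i\}$.

Let $\Pi$ be the projection of $\mathbf S^d$ onto $\mathcal J$. We define

$$\tau(D)=\operatorname{trace}(K^{-1}D),\qquad \Omega_{\mathcal J}(W)=\operatorname{trace}\Big[\big(K^{-1}\Pi(WW^\top)\big)^{1/2}\Big].\tag{2.3}$$

Thus $\tau(R)=1$ for every minimal $R$. We call $\Omega_{\mathcal J}$ the *trace norm of $\mathcal J$*. Lemma 3.2 shows that it is well defined and is a norm.

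## 3 Equivalent convex formulation

Our main result describes all the penalties for which problem (2.1) is a convex problem in disguise.

**Theorem 3.1.** *Let $T\ge3$ and let $\mathcal F$ be any family. The following statements are equivalent.*

*(a) For the square loss, every sample and every $\gamma>0$, the set of optimal matrices $W=UA$ of problem (2.1) is convex.*

*(b) The function $\Omega_{\mathcal F}$ is convex on $\mathbb R^{d\times T}$.*

*(c) There is a Jordan algebra $\mathcal J$ such that $\Omega_{\mathcal F}=\Omega_{\mathcal J}$ on $\mathbb R^{d\times T}$.*

*(d) There is a Jordan algebra $\mathcal J$ such that, for every loss, sample and $\gamma>0$, problem (2.1) is equivalent to the convex problem*

$$\min_{W,D}\Big\{\operatorname{Err}(W)+\gamma\sum_{t=1}^T\langle w_t,D^+w_t\rangle:\ D\in\mathcal J\cap\mathbf S^d_+,\ \tau(D)\le1,\ \operatorname{range}(W)\subseteq\operatorname{range}(D)\Big\}.\tag{3.1}$$

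*Every Jordan algebra occurs: if $\mathcal F$ is its family of frames, then (a)–(d) hold for all $T\ge1$.*

The proof uses two lemmas. The first is an adaptation of the computations in [1, Theorem 4.1] and [12] to frames.

**Lemma 3.2.** *For every Jordan algebra $\mathcal J$ and every $T\ge1$, the function $\Omega_{\mathcal J}$ is a norm, and*

$$\Omega_{\mathcal J}(W)=\min_{\text{frames }\{R_i\}}\sum_i\|R_iW\|=\min_D\Big(\sum_t\langle w_t,D^+w_t\rangle\Big)^{1/2},$$

*where $D$ is constrained as in (3.1). For $W\ne0$, the last minimum is attained at*

$$D=\big(K\,\Pi(WW^\top)\big)^{1/2}\big/\,\Omega_{\mathcal J}(W).\tag{3.2}$$

**Proof.** Let $\{R_i\}$ be a frame which diagonalizes $C=\Pi(WW^\top)$. Put $k_i=\operatorname{rank}R_i$ and $s_i=\|R_iW\|$. Since $s_i^2=\langle R_i,WW^\top\rangle=\langle R_i,C\rangle$, we have

$$C=\sum_i\frac{s_i^2}{k_i}R_i,\qquad \Omega_{\mathcal J}(W)=\sum_is_i.$$

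Let $\mathcal Z$ be the set of $Z\in\mathbb R^{d\times T}$ with $\|QZ\|\le1$ for every minimal $Q$. For any $Z\in\mathcal Z$ and any frame $\{Q_j\}$,

$$\langle Z,W\rangle=\sum_j\langle Q_jZ,Q_jW\rangle\le\sum_j\|Q_jW\|.$$

Now take $M=\sum_{s_i>0}s_i^{-1}R_i$ and $Z=MW$. Then $\langle Z,W\rangle=\sum_is_i$. For minimal $Q$ we have $MQM\in\mathcal J$, and so

$$\|QZ\|^2=\langle MQM,C\rangle=\langle Q,MCM\rangle\le\langle Q,K^{-1}\rangle=1.$$

Hence $\Omega_{\mathcal J}(W)$ equals both the minimum over frames and $\max_{Z\in\mathcal Z}\langle Z,W\rangle$. It is therefore a norm.

A feasible $D$ has the form $\sum_j\lambda_jQ_j$ for some frame, where $\lambda_j\ge0$, $\sum_j\lambda_j\le1$, and $Q_jW=0$ whenever $\lambda_j=0$. The Cauchy–Schwarz inequality gives

$$\sum_t\langle w_t,D^+w_t\rangle=\sum_{\lambda_j>0}\frac{\|Q_jW\|^2}{\lambda_j}\ge\Big(\sum_j\|Q_jW\|\Big)^2\ge\Omega_{\mathcal J}(W)^2.$$

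Equality holds for $D=\sum_is_iR_i/\sum_is_i$, which is (3.2). $\square$

The second lemma is a variant of the classical Bunt–Motzkin principle that nonconvexity is detected by nearest point problems.

**Lemma 3.3.** *Let $\Omega:\mathbb R^{d\times T}\to[0,\infty)$ be continuous, positively homogeneous and not convex. Then there are $\gamma>0$ and $Y$ such that the minimizers of $\|W-Y\|^2+\gamma\,\Omega(W)^2$ form a nonconvex set.*

**Proof.** By homogeneity, $\Omega^2$ is not convex. Choose $\gamma$ so large that $g^2=\|\cdot\|^2+\gamma\Omega^2$ is not convex, where $g\geq0$. The set $B=\{g\le1\}$ is compact, star-shaped and nonconvex. Hence some boundary point $W_0$ of its convex hull lies outside $B$. Choose $Y$ with $\max_{W\in B}\langle Y,W\rangle=\langle Y,W_0\rangle=1$. Up to a constant, the objective is

$$g(W)^2-2\langle Y,W\rangle\ge g(W)^2-2g(W)\ge-1.$$

The value $-1$ is attained exactly on $\{W\in B:\langle Y,W\rangle=1\}$. This set omits $W_0$, but its convex hull contains $W_0$. $\square$

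**Proof of Theorem 3.1.** With the square loss, $m=d$ and $x_{ti}=e_i$, the error is $\|W-Y\|^2$ for an arbitrary matrix $Y$ of outputs. So (a) implies (b) by Lemma 3.3. That (b) implies (c) is Theorem 4.1 below. Lemma 3.2 shows that (c) implies (d). Problem (3.1) is convex because $\langle w,D^+w\rangle$, with the range constraint, is jointly convex [1, Section 3]. Hence (d) implies (a). The final assertion follows from Lemma 3.2. $\square$

Statement (a) makes the converse independent of the form of (3.1). If (c) fails, then for some least squares instance no convex program has the right optimal set of matrices $W$, whatever auxiliary variables it uses.

For $\mathcal J=\mathbf S^d$ and for the diagonal matrices we have $K=I$, and we recover the equivalences in Theorem 3.1 and Corollary 4.3 of [1]. In general, formula (3.2) takes the place of the unsupervised step in the alternating algorithm of [1].

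With sufficiently many tasks, the criterion can be read directly from the family.

**Corollary 3.4.** *Let $T\ge\max(3,d)$. Statements (a)–(d) hold if and only if there is a Jordan algebra such that $\mathcal F$ contains all its frames and every group of $\mathcal F$ lies in the range of one of its minimal projections.*

**Proof.** The first condition gives $\Omega_{\mathcal F}\le\Omega_{\mathcal J}$. The second gives $\Omega_{\mathcal J}(W)\le\sum_i\Omega_{\mathcal J}(P_iW)=\sum_i\|P_iW\|$ for every $\{P_i\}\in\mathcal F$.

Conversely, suppose that $\Omega_{\mathcal F}=\Omega_{\mathcal J}$. If the columns of $W$ span a group, then $\Omega_{\mathcal J}(W)=\|W\|$. By Lemma 3.2, the group lies in the range of a minimal projection.

Next, take a frame $\{R_j\}$ and put $D=\sum_j\lambda_jR_j$ with distinct $\lambda_j>0$. Choose $Z$ with $ZZ^\top=K^{-1}$, so that $\|QZ\|=1$ for all minimal $Q$. Let $\{P_i\}\in\mathcal F$ be optimal for $W=DZ$, with $P_i\preceq Q_i$ and $Q_i$ minimal. Then

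$$\sum_i\|P_iW\|\le\sum_j\lambda_j=\langle Z,W\rangle=\sum_i\langle Q_iZ,P_iW\rangle.$$

Equality must hold in the Cauchy–Schwarz inequality, so $P_iW=t_iQ_iZ$ for some scalars $t_i$. Both $W$ and $Z$ have rank $d$. Therefore $P_i=Q_i$ and $D=\sum_it_iQ_i$. As the $\lambda_j$ are distinct, $\{P_i\}=\{R_j\}$. $\square$

## 4 Necessity of the Jordan structure

It remains to recover the algebra from the penalty.

**Theorem 4.1.** *If $T\ge3$ and $\Omega_{\mathcal F}$ is convex, then $\Omega_{\mathcal F}=\Omega_{\mathcal J}$ for some Jordan algebra $\mathcal J$.*

We prepare the proof with four lemmas. Throughout this section $\Omega=\Omega_{\mathcal F}$ is convex, and $T\ge3$ except in Lemma 4.2.

An *atom* is a $d\times T$ matrix whose columns lie in one group. The atoms form a closed symmetric cone $\mathcal A$. An optimal representation in (2.2) writes any $W\neq0$ as

$$W=\sum_it_iX_i,\qquad t_i>0,\qquad\sum_it_i=\Omega(W),\tag{4.1}$$

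where the $X_i$ are orthonormal atoms. Let $h(Z)$ be the maximum of $\langle Z,X\rangle$ over unit atoms $X$.

Suppose that $h(Z)=1$, and that $W$ is the sum of two unit atoms attaining this maximum. Convexity gives $\sum_it_i\le2=\sum_it_i\langle Z,X_i\rangle$. In this case, therefore,

$$\Omega(W)=2\qquad\text{and}\qquad\langle Z,X_i\rangle=1\ \text{ for all }i.\tag{4.2}$$

For a closed set $C$ in a Euclidean space and $x\in C$, the tangent cone $\operatorname{Tan}(C,x)$ consists of the limits of sequences $y_n$ such that $x+t_ny_n\in C$ for some $t_n\downarrow0$. A vector is *normal* at $x$ if its inner product with every tangent vector is nonpositive. We use the following facts from Federer [9, Theorem 4.8, parts (4), (6) and (12)]. Let $\mathcal N$ be the set of points which have a unique nearest point in $C$, and let $\xi:\mathcal N\to C$ be the nearest point map.

**(F1)** The map $\xi$ is continuous.

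**(F2)** If $x\in C$ and $\rho=\sup\{t:\xi(x+tn)=x\}$ is positive and finite, then $x+\rho n$ is not interior to $\mathcal N$.

**(F3)** If $x\in C$ is interior to $\mathcal N$, then $\operatorname{Tan}(C,x)$ is convex, and every normal vector $n$ satisfies $\xi(x+tn)=x$ for some $t>0$.

**Lemma 4.2.** *Let $T\ge1$. Every $Z$ with $\|Z\|^2<2h(Z)^2$ has a unique nearest point in $\mathcal A$. For every unit atom $X$, the cone $\operatorname{Tan}(\mathcal A,X)$ is convex, and*

$$\langle X,Y\rangle+\operatorname{dist}\big(Y,\operatorname{Tan}(\mathcal A,X)\big)\le\|Y\|\qquad\text{for all }Y\in\mathcal A.\tag{4.3}$$

**Proof.** Scale $Z$ so that $h(Z)=1$. Its nearest points in $\mathcal A$ are then the unit atoms attaining $h(Z)$. If there are two, their sum $W$ satisfies $\|W\|<2=\Omega(W)$. Hence (4.1) has at least two terms. By (4.2) and Bessel's inequality, $\|Z\|^2\ge2$. This proves the first claim.

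The set $\{Z:\|Z\|^2<2h(Z)^2\}$ is open and contains $X$, so the tangent cone is convex by (F3). Let $N$ be a unit normal at $X$. Since $\pm X$ are tangent, $N\perp X$. Thus $X+tN$ lies in this open set for $0\le t<1$. By (F2) and (F3), the atom $X$ is nearest to all these points, and hence also to $X+N$. Since $\operatorname{dist}(Z,\mathcal A)^2=\|Z\|^2-h(Z)^2$, we obtain $h(X+N)=1$.

It follows that $\langle X,Y\rangle+\langle N,Y\rangle\le\|Y\|$ for every atom $Y$. This also holds for $N=0$. The maximum of $\langle N,Y\rangle$ over normals of length $0$ or $1$ is the distance from $Y$ to the closed convex cone $\operatorname{Tan}(\mathcal A,X)$. $\square$

Let $S\subseteq\mathbb R^d$ be the union of all groups, which is a closed cone. The third task is needed in the next lemma.

**Lemma 4.3.** *There is a set $\mathcal M$ of nonzero projections such that $X$ is an atom if and only if $PX=X$ for some $P\in\mathcal M$. If $P,Q\in\mathcal M$ and $c=\|PQ\|_{\rm op}$, then*

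$$PQP=c^2P,\qquad QPQ=c^2Q.\tag{4.4}$$

*If moreover $0<c<1$, then $Qu\in\operatorname{Tan}(S,u)$ for every unit vector $u\in\operatorname{range}(P)$.*

**Proof.** For a unit vector $u\in S$, let $E_u$ be the union of the groups containing $u$, and put $X=(u,0,\dots,0)$.

Suppose that $(x,y_2,\dots,y_T)$ is tangent to $\mathcal A$ at $X$. Then $x\in\operatorname{Tan}(S,u)$. Along an approximating sequence, the vectors $u+t_nx_n,\ y_{2n},\dots,y_{Tn}$ lie in one group. The projections onto groups form a compact set, so $u,y_2,\dots,y_T$ also lie in one group.

Conversely, a matrix with a vector of $E_u$ in one column other than the first, and zeros elsewhere, is tangent at $X$. Sums of such matrices are tangent by convexity. We conclude that any $T-1$ vectors of $E_u$ lie in one group together with $u$.

Since $T-1\ge2$, the set $E_u$ is a subspace, and $E_u\subseteq E_v$ for every unit $v\in E_u$. By symmetry, $E_u=E_v$. Any $T$ vectors of $E_u$ therefore lie in one group: take $v$ parallel to one of them and apply the preceding conclusion at $v$. The first claim follows if $\mathcal M$ is the set of projections onto the spaces $E_u$.

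Now let $P,Q\in\mathcal M$. Take unit vectors $u\in\operatorname{range}(P)$ and $v,v'\in\operatorname{range}(Q)$, and put $\delta=\operatorname{dist}(v,\operatorname{Tan}(S,u))$. Apply (4.3) to $Y=(\alpha v,\beta v',0,\dots,0)$, where $\alpha,\beta\ge0$ and $\alpha^2+\beta^2=1$. The description of tangent vectors above gives

$$\alpha\langle u,v\rangle+\big(\alpha^2\delta^2+\beta^2\|v'-Pv'\|^2\big)^{1/2}\le1.\tag{4.5}$$

Choose $u,v$ with $\langle u,v\rangle=c$, drop the term in $\delta$, and maximize over $\alpha,\beta$. We get $c^2+\|v'-Pv'\|^2\le1$, that is, $\|Pv'\|\ge c$. The reverse inequality holds by the definition of $c$. As $v'$ is arbitrary, $QPQ=c^2Q$, and (4.4) follows by symmetry.

Finally, let $0<c<1$ and $s=\sqrt{1-c^2}$. For any unit $u\in\operatorname{range}(P)$, take $v=v'=Qu/c$, $\alpha=c$ and $\beta=s$. Then (4.5) reads $c^2+(c^2\delta^2+s^4)^{1/2}\le1$, which forces $\delta=0$. $\square$

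Subspaces whose projections satisfy (4.4) are called *isoclinic*; see [15]. Every unit vector in $\operatorname{range}(P)$ makes the same angle $\angle(P,Q)=\arccos c$ with $\operatorname{range}(Q)$. By the triangle inequality on the sphere, $\angle$ is a metric on $\mathcal M$.

Call $P,Q$ *oblique* if $\varphi=\angle(P,Q)$ lies in $(0,\pi/2)$. They then have the same rank $k$. For an orthonormal basis $u_1,\dots,u_k$ of $\operatorname{range}(P)$, put

$$u_j'=\frac{Qu_j/c-cu_j}{\sin\varphi}.$$

By (4.4), the $2k$ vectors $u_j,u_j'$ are orthonormal. Let $R_\theta$ project onto the span of the vectors $u_j\cos\theta+u_j'\sin\theta$. Then

$$R_\theta=P\cos^2\theta+P'\sin^2\theta+H\sin\theta\cos\theta,\tag{4.6}$$

where $P'=\sum_ju_j'u_j'^\top$ and $H=\sum_j(u_ju_j'^\top+u_j'u_j^\top)$. We have $R_0=P$, $R_\varphi=Q$ and $\|P-Q\|_{\rm op}=\sin\varphi$. The last identity shows that the projection onto $E_u$ depends continuously on the unit vector $u\in S$. Hence $\mathcal M$ is compact.

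**Lemma 4.4.** *For oblique $P,Q\in\mathcal M$, we have $R_\theta\in\mathcal M$ whenever $0\le\theta\le\varphi$. The linear span $\mathcal J$ of $\mathcal M$ is a Jordan algebra, and every element of $\mathcal M$ is minimal in it.*

**Proof.** Suppose that $R\in\mathcal M$ is oblique to $Q$. Take a unit $u\in\operatorname{range}(R)$ and put $v=Qu/\|Qu\|$. By Lemma 4.3, the set $S$ contains points $u+t_nv+o(t_n)$ with $t_n\downarrow0$. Let $R^{(n)}\in\mathcal M$ have the $n$-th point in its range. The angle $\varepsilon_n$ between $u$ and $u+t_nv$ is comparable to $t_n$. Therefore

$$\angle(R,R^{(n)})\le\varepsilon_n+o(\varepsilon_n),\qquad\angle(R^{(n)},Q)\le\angle(R,Q)-\varepsilon_n+o(\varepsilon_n).\tag{4.7}$$

Fix $0<\theta<\varphi$ and $0<\kappa<1$. Let $R$ minimize

$$\kappa\,\angle(P,R)+\max\{\angle(R,Q),\ \varphi-\theta\}$$

over $\mathcal M$. Comparison with $P$ shows that the minimum is at most $\varphi$. If $\angle(R,Q)>\varphi-\theta$, then $R$ is oblique to $Q$, and (4.7) contradicts minimality. Hence $\angle(R,Q)\le\varphi-\theta$ and $\kappa\,\angle(P,R)\le\theta$. Letting $\kappa\to1$ and using compactness, we find $R\in\mathcal M$ with

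$$\angle(P,R)\le\theta,\qquad\angle(R,Q)\le\varphi-\theta.$$

There is a unit $w\in\operatorname{range}(R)$ within angle $\theta$ of $u_j$, and a unit $v\in\operatorname{range}(Q)$ within angle $\varphi-\theta$ of $w$. The only unit vector of $\operatorname{range}(Q)$ within angle $\varphi$ of $u_j$ is $Qu_j/c$. Thus equality holds in the spherical triangle inequality, and $w=u_j\cos\theta+u_j'\sin\theta$. Since $R$ has rank $k$, it equals $R_\theta$.

By (4.6), $\mathcal J$ contains the span of $P,P',H$. This span is a copy of $\mathbf S^2$, so it contains $PQ+QP$. For pairs with $P=Q$ or $PQ=0$, it is trivial that $PQ+QP\in\mathcal J$. Hence $\mathcal J$ is closed under squaring. The groups span $\mathbb R^d$, so a finite sum of elements of $\mathcal M$ is positive definite. The identity is a polynomial in this sum without constant term, so $I\in\mathcal J$. Finally, (4.4) gives $P\mathcal JP=\mathbb RP$ for $P\in\mathcal M$. $\square$

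**Lemma 4.5.** *For oblique $P,Q\in\mathcal M$, we have $R_\theta\in\mathcal M$ for every real $\theta$.*

**Proof.** Let $V=\operatorname{range}(P+P')=\operatorname{range}(P)+\operatorname{range}(Q)$, and put $Z=(u_1,u_1',0,\dots,0)$. For $R\in\mathcal M$, Lemma 4.4 allows us to write $RPR=aR$ and $RP'R=bR$. As $P+P'$ is a projection, $a+b\le1$, with equality only if $\operatorname{range}(R)\subseteq V$. Moreover,

$$\|RZ\|^2\le\|RP\|_{\rm op}^2+\|RP'\|_{\rm op}^2=a+b\le1.$$

Thus $h(Z)=1$, and the maximum is attained at the unit atoms $PZ$ and $QZ$.

Decompose $W=PZ+QZ$ as in (4.1), and choose $Q_i\in\mathcal M$ with $Q_iX_i=X_i$. By (4.2), $\langle Q_iZ,X_i\rangle=1$. Hence $X_i=Q_iZ$ and $\operatorname{range}(Q_i)\subseteq V$. In particular, $Q_i$ is not orthogonal to both $P$ and $Q$, so it has rank $k$. For $i\ne j$,

$$\|(Q_i-Q_j)Z\|^2=\|X_i-X_j\|^2=2=\|Z\|^2.$$

Thus $\|Q_i-Q_j\|_{\rm op}\ge1$. The two projections are neither equal nor oblique, so $Q_iQ_j=0$.

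The matrix $B=P+Q-\sum_it_iQ_i$ belongs to $\mathcal J$ and satisfies $BZ=0$. It therefore annihilates a nonzero vector in each of $\operatorname{range}(P)$ and $\operatorname{range}(Q)$. Since $PB^2P$ and $QB^2Q$ are multiples of $P$ and $Q$, both vanish. So $B$ vanishes on $V$. It also vanishes on $V^\perp$, and consequently

$$\sum_it_iQ_i=P+Q=(1+c)R_{\varphi/2}+(1-c)R_{(\varphi+\pi)/2}.$$

Comparing eigenspaces and ranks, we see that $R_{(\varphi+\pi)/2}$ is one of the $Q_i$.

We now know that $R_\theta\in\mathcal M$ for $\theta=0,\ \varphi,\ (\varphi+\pi)/2,\ \pi$. Consecutive values in this list differ by less than $\pi/2$. The curve (4.6) attached to a consecutive pair is a shift of the original curve, so Lemma 4.4 fills each interval. The claim follows because $R_\theta$ has period $\pi$. $\square$

**Proof of Theorem 4.1.** We first show that every minimal projection $R$ of $\mathcal J$ belongs to $\mathcal M$. Let $P$ maximize $\langle P,R\rangle$ over $\mathcal M$. The maximum is positive, since $\mathcal M$ spans $\mathcal J$.

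If $Q\in\mathcal M$ is oblique to $P$, Lemma 4.5 shows that $\langle R_\theta,R\rangle$ has zero derivative at $\theta=0$. By (4.6), this means that

$$\operatorname{trace}\big(RPQ(I-P)\big)=0.$$

The same identity is trivial when $Q=P$ or $PQ=0$. By linearity it holds for all $Q\in\mathcal J$. Taking $Q=R$ gives $\|PR(I-P)\|^2=0$. Hence $P$ and $R$ commute, and $PR$ is a nonzero projection in $\mathcal J$ lying below both. By minimality, $P=R$.

Thus $\mathcal M$ is the set of all minimal projections. Both $\Omega$ and $\Omega_{\mathcal J}$ are subadditive and agree with $\|\cdot\|$ on $\mathcal A$. Decomposition (4.1) gives $\Omega_{\mathcal J}\le\Omega$. Decomposition along an optimal frame from Lemma 3.2 gives $\Omega\le\Omega_{\mathcal J}$. $\square$

## 5 Other norms across the tasks

We now return to ungrouped features and couple the tasks by an arbitrary norm $\nu$ on $\mathbb R^T$. Given a nonempty closed set $\mathcal U\subseteq\mathbf O^d$, we consider

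$$\min\Big\{\operatorname{Err}(UA)+\gamma\Big(\sum_{i=1}^d\nu(a^i)\Big)^2:\ U\in\mathcal U,\ A\in\mathbb R^{d\times T}\Big\},\tag{5.1}$$

where $a^i$ is the $i$-th row of $A$. The induced penalty is

$$\Omega_{\mathcal U,\nu}(W)=\min_{U\in\mathcal U}\sum_i\nu(W^\top u_i).$$

**Theorem 5.1.** *Let $T\ge2$. The function $\Omega_{\mathcal U,\nu}$ is convex if and only if at least one of the following holds.*

*(i) All matrices in $\mathcal U$ have the same columns, up to order and signs.*

*(ii) We have $\nu(a)=\|Ma\|$ for an invertible $M$, and there is an orthogonal decomposition $\mathbb R^d=V_1\oplus\dots\oplus V_n$ with two properties. Every column of every $U\in\mathcal U$ lies in some $V_j$. Every orthonormal set made of at most $T$ vectors from each $V_j$ appears, up to signs, among the columns of some $U\in\mathcal U$.*

*In case (ii), $\Omega_{\mathcal U,\nu}(W)=\sum_j\|P_jWM^\top\|_{\rm tr}$, where $P_j$ projects onto $V_j$. If neither case holds, some least squares instance of (5.1) has a nonconvex set of optimal matrices $W$.*

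We need a lemma about the plane. Its proof uses perturbations of the kind familiar from John's ellipsoid theorem. If $|\cdot|$ is a Euclidean norm with $|\cdot|\le\nu$, we call $a$ a *contact point* when $|a|=\nu(a)=1$.

**Lemma 5.2.** *For every norm $\nu$ on $\mathbb R^2$ and every $\varepsilon\in(0,\pi/2)$, there is a Euclidean norm $|\cdot|\le\nu$ with two contact points whose angle, measured in $|\cdot|$, lies in $(0,\varepsilon)$.*

**Proof.** Let $\mathcal Q$ be the set of $B\in\mathbf S^2$ with $\langle a,Ba\rangle\le\nu(a)^2$ for all $a$. The contact points of $B$ are those with $\langle a,Ba\rangle=\nu(a)=1$. If $\Delta\in\mathbf S^2$ satisfies $\langle a,\Delta a\rangle<0$ at every contact point, compactness gives $B+t\Delta\in\mathcal Q$ for small $t>0$.

Let $\mathcal Q_2$ consist of the positive definite elements of $\mathcal Q$ with two nonparallel contact points. A maximizer $B$ of the determinant on the compact set $\mathcal Q\cap\mathbf S^2_+$ belongs to $\mathcal Q_2$. Otherwise its contact points lie in some pair $\{\pm a\}$, and a direction with $\langle a,\Delta a\rangle<0<\operatorname{trace}(B^{-1}\Delta)$ increases the determinant. So $\mathcal Q_2$ is nonempty.

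Suppose that the lemma fails. For $B\in\mathcal Q_2$, the angle $\theta$ between nonparallel contact points $a,b$ then satisfies

$$\det B\cdot\det(a,b)^2=\sin^2\theta\ge\sin^2\varepsilon.$$

Hence $\mathcal Q_2$ is compact, and each of its elements has finitely many contact points. Let $B_0$ minimize the determinant on $\mathcal Q_2$. After a linear change of coordinates, $e_1$ and $e_2$ are contact points and

$$B_0=\begin{pmatrix}1&c\\c&1\end{pmatrix},\qquad0\le c<1.$$

Choose $\lambda>0$ so that no contact point $(x,y)$ of $B_0$ has $y^2=\lambda x^2$.

For $\eta>0$, let $B_\eta$ maximize $B_{11}+\lambda B_{22}$ over the $B\in\mathcal Q$ with $B_{12}=c+\eta$. The diagonal entries of any such $B$ are at most $1$, and $B_0-\eta(e_1-e_2)(e_1-e_2)^\top$ is feasible. So $B_\eta$ exists and tends to $B_0$ as $\eta\to0$. For small $\eta$ it is positive definite, and

$$\det B_\eta\le1-(c+\eta)^2<\det B_0.$$

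Therefore $B_\eta\notin\mathcal Q_2$. By maximality it has a contact point, and hence exactly one pair $\pm(x,y)$. This pair is close to a contact pair of $B_0$, so $y^2\ne\lambda x^2$ for small $\eta$. There is then a diagonal $\Delta$ with

$$\Delta_{11}x^2+\Delta_{22}y^2<0<\Delta_{11}+\lambda\Delta_{22},$$

which contradicts the maximality of $B_\eta$. $\square$

**Proof of Theorem 5.1.** Write $\Omega=\Omega_{\mathcal U,\nu}$. Convexity is clear in case (i). In case (ii), put $N(W)=\sum_j\|P_jWM^\top\|_{\rm tr}$. The triangle inequality applied to $W=\sum_iu_iu_i^\top W$ gives $N\le\Omega$. Equality is attained at a matrix $U$ which contains the left singular vectors of all the $P_jWM^\top$ that have nonzero singular values. The last assertion of the theorem will follow from Lemma 3.3, so only necessity remains.

Assume that $\Omega$ is convex and that (i) fails. Let $\Sigma$ be the compact set of all columns of matrices in $\mathcal U$, with both signs. Then $\Sigma$ contains an *acute* pair, that is, two vectors at an angle in $(0,\pi/2)$. We make three observations.

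*First, every acute pair in $\Sigma$ is joined by a path in $\Sigma$.* Restricting $\Omega$ to matrices $wa^\top$ with $a$ fixed shows that $\min_{U\in\mathcal U}\|U^\top w\|_1$ is convex. So Lemma 4.2 applies with one task and $\mathcal A=\mathbb R\Sigma$. Every unit vector $z$ on the short arc between the pair has $h(z)>1/\sqrt2$. Its nearest point in $\mathbb R\Sigma$ is therefore unique and nonzero, and it is continuous in $z$ by (F1). Normalizing gives the path.

*Second, matching angles can be bisected.* Let $|\cdot|\le\nu$ be a Euclidean norm on a plane in $\mathbb R^T$. Suppose that contact points $a,b$ and vectors $u,v\in\Sigma$ make the same acute angle, with cosine $c$. Let $a_\pm$ and $u_\pm$ be the normalizations of $a\pm b$ and $u\pm v$ in the respective Euclidean norms. We claim that $a_\pm$ are contact points and that $u_\pm\in\Sigma$. Put

$$W=ua^\top+vb^\top=(1+c)\,u_+a_+^\top+(1-c)\,u_-a_-^\top,$$

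$$D=(1+c)\,u_+u_+^\top+(1-c)\,u_-u_-^\top.$$

Then $|W^\top x|=\|Dx\|$ for all $x$. For an optimal $U$, convexity gives

$$2\ge\sum_i\nu(W^\top u_i)\ge\sum_i\|Du_i\|\ge\sum_i\langle u_i,Du_i\rangle=2.\tag{5.2}$$

Equality forces every $u_i$ to be an eigenvector of $D$. Since the eigenvalues $1\pm c$ are simple, $u_\pm$ occur among the $u_i$ up to signs. Equality also forces $\nu(a_\pm)=1$, which proves the claim.

*Third, bisection generates the whole circle.* Suppose that a closed symmetric subset of a Euclidean unit circle contains an acute pair, and contains $a_\pm$ along with each of its acute pairs $a,b$. By repeated bisection, it contains the short arc between any acute pair. Starting from a pair at angles $0$ and $\theta$, it contains the points at $0,\theta,(\theta+\pi)/2,\pi$. It contains the three arcs between them, and so is the whole circle.

By the first observation, all sufficiently small angles occur between elements of $\Sigma$. Fix a plane in $\mathbb R^T$. Lemma 5.2 provides a Euclidean norm on it with two contact points at one of these angles. The second observation then yields orthogonal vectors $u_+,u_-\in\Sigma$, each acute to some $u\in\Sigma$. They are joined by a path in $\Sigma$, so every acute angle occurs in $\Sigma$.

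The second observation now applies to every acute pair of contact points. By the third, $\nu$ is Euclidean on the plane. As the plane was arbitrary, $\nu$ satisfies the parallelogram law, and $\nu(a)=\|Ma\|$ for an invertible $M$. Replacing $W$ by $WM^\top$, we assume that $M=I$.

All unit vectors are now contact points. Hence $\Sigma$ contains the great circle through each of its acute pairs. Let $V$ be a maximal subspace contained in $\mathbb R\Sigma$, and let $v\in\Sigma\setminus V^\perp$. Then $x+tv\in\mathbb R\Sigma$ for all real $t$ and all $x\in V$ with $\langle x,v\rangle\ne0$. By density, $V+\mathbb Rv\subseteq\mathbb R\Sigma$, so $v\in V$. Thus $\Sigma\subseteq V\cup V^\perp$. It follows that the maximal subspaces $V_1,\dots,V_n$ are mutually orthogonal, with union $\mathbb R\Sigma$ and sum $\mathbb R^d$.

Finally, take an orthonormal set as in (ii). Choose $W$ so that this set consists of the left singular vectors of the $P_jW$ with nonzero singular values, all these values being distinct. Put $D=\sum_j(P_jWW^\top P_j)^{1/2}$. The singular value decompositions and convexity give $\Omega(W)\le\operatorname{trace}D$. Also, $\|W^\top u\|=\|Du\|$ for $u\in\Sigma$. As in (5.2), the columns of an optimal $U$ are eigenvectors of $D$. They therefore include the given set, up to signs. $\square$

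The $r$-norm on $\mathbb R^T$, $T\ge2$, is Euclidean only for $r=2$. This gives the following corollary.

**Corollary 5.3.** *Let $d,T\ge2$ and $1\le r\le\infty$. Feature learning over $\mathbf O^d$ with the squared $(r,1)$-norm is equivalent, for all data, to a convex problem if and only if $r=2$.*

## 6 Examples

We give two convex models, followed by two examples which show that the hypotheses on $T$ are sharp.

**Equivariant features.** Let $\Gamma$ be a closed subgroup of $\mathbf O^d$, for instance the cyclic shifts of a multichannel signal. Let $\mathcal F$ consist of all orthogonal decompositions of $\mathbb R^d$ into irreducible invariant subspaces. These are the frames of the algebra of symmetric matrices commuting with $\Gamma$. Learning the decomposition is therefore equivalent to (3.1), and $\Pi(C)$ is the average of $gCg^\top$ over $g\in\Gamma$.

**Clifford features.** Let $B_1,\dots,B_n\in\mathbf S^d$, $n\ge2$, be a Clifford system [10], so that $B_iB_j+B_jB_i=2\delta_{ij}I$. Together with $I$, these matrices span a Jordan algebra. Its frames are the pairs $\frac12(I\pm\sum_jx_jB_j)$ with $\|x\|=1$. Minimizing over $x$ gives

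$$\Omega_{\mathcal J}(W)^2=\|W\|^2+\Big(\|W\|^4-\sum_j\langle W,B_jW\rangle^2\Big)^{1/2}.$$

For $n=4$, this algebra is not the symmetric part of any associative matrix algebra. Indeed, $B_1B_2B_3B_4$ is symmetric and anticommutes with every $B_j$, whereas no nonzero element of $\mathcal J$ does so. In particular, not every convex model comes from a symmetry group.

**Grouped features with two tasks.** Identify $\mathbb R^4$ with $\mathbb C^2$. Let $\mathcal F$ consist of the pairs of planes $V\mathbb R^2$ and $iV\mathbb R^2$, where $V$ is unitary. For $T=2$ we regard $W$ as a complex $2\times2$ matrix. With $\top$ denoting the transpose without conjugation,

$$\|P_1W\|^2-\|P_2W\|^2=\operatorname{Re}\operatorname{trace}(V^*WW^\top\overline V).$$

By the Takagi factorization, a complex symmetric matrix equals $V\operatorname{Diag}(\sigma)V^\top$ for a unitary $V$, where $\sigma$ lists its singular values. Hence the largest absolute value of this difference is $\|WW^\top\|_{\rm tr}$. Put $G=W^*W$ and $y=\operatorname{Im}G_{12}$. Then

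$$\|WW^\top\|_{\rm tr}^2=\operatorname{trace}(G\overline G)+2\det G=\|W\|^4-4y^2.$$

It follows that $\Omega_{\mathcal F}(W)^2=\|W\|^2+2|y|$, that is,

$$\Omega_{\mathcal F}(W)=\max\{\|w_1+iw_2\|,\ \|w_1-iw_2\|\}.$$

This function is convex. It equals $\|W\|$ at $(e_1,e_2)$ and $(e_1,ie_2)$, but not at $(e_2,ie_2)$. No $\Omega_{\mathcal J}$ has this property, because by (J2) minimal projections whose ranges share a nonzero vector coincide. Thus Theorem 3.1 fails for $T=2$.

**Separable features.** Let $d=d_1d_2$ with $d_1,d_2\ge2$, and let $\mathcal U=\{U_1\otimes U_2:U_j\in\mathbf O^{d_j}\}$. The features are the unit product vectors. They form a connected set which spans $\mathbb R^d$ but is not the whole sphere, so neither case of Theorem 5.1 holds. The penalty is therefore nonconvex for every $T\ge2$ and every $\nu$. For $T=1$, however, the singular value decomposition shows that it is a multiple of the trace norm of $w$, viewed as a $d_1\times d_2$ matrix. Thus Theorem 5.1 fails for $T=1$.

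## 7 Conclusion

We have determined when the equivalence of [1] holds for orthonormal features from a closed family: for grouped features with at least three tasks, and for ungrouped features with any norm across at least two tasks. To our knowledge, no converse to that equivalence was previously available.

The extensions in [3, 7, 13] design convex regularizers directly. Those in [4, 5] obtain convexity for general norms by dropping orthogonality and allowing arbitrarily many features. The work closest to Lemma 3.2 concerns adaptive preconditioning. Xie et al. [16] study the same variational norm, up to the weights $K$, for associative matrix algebras. Kovalev [12] computes the optimal matrix for subspaces which are closed under operator functions and have an order preserving projection. We regard that lemma as an adaptation of these results and of [1]. The new content lies in the characterizations, whose core is Theorems 4.1 and 5.1.

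Our proof also has geometric relatives. Wolf [15] showed that connected totally geodesic families of subspaces with pairwise trivial intersections are isoclinic. Here the intersection property, the isoclinic property and the geodesics are all derived from convexity. Barnum and Hilgert [6] characterize state spaces of simple Jordan algebras and simplices by a spectral property together with strong symmetry, whereas we assume no symmetry. The algebras in Theorem 3.1 are explicitly known from the classification in [11]. They are direct sums of real, complex and quaternionic Hermitian matrix algebras and of the algebras spanned by Clifford systems.

Several questions remain. One is to classify the convex grouped models with exactly two tasks. Another is whether similar converses hold for the $(2,p)$-norms with $1<p<2$, or for a bounded number of nonorthogonal features.
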